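# The Limits of Adaptive Coupling: A Fourth-Root Law for Source Preservation in Diffusion Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic editors preserve an input by correlating the noise of a target sampler with that of a source path. We determine, up to a logarithm, the worst-case performance of the best such coupling when it may adapt to the past of both paths but may not look ahead. We assume exact samplers that start from pure noise, and data in a ball of radius $\sqrt d$ in $\mathbb R^d$. We construct a source law and a target that multiplies the odds of one event by $e^\delta$. Their total variation distance is at most $\delta/4$, yet every $N$-step adaptive coupling moves the sample by at least $\sqrt d$ with probability $\tilde\Omega(\min\{1,\delta\sqrt N,\delta d^{1/4}\})$. This probability tends to one above the threshold. We also prove a matching upper bound for all pairs with relative entropy at most $\delta^2$, when $e^{-d}\le\delta\le1$. It uses a new coupling that injects independent noise only along the current displacement. Thus, for the outputs of diffusion samplers, the factor $\sqrt N$ in the adapted Pinsker inequality is necessary up to about $\sqrt d$ steps, and then stops growing.

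## 1 Introduction

If a prompt barely changes the distribution of a region, an editor should usually leave that region alone. Jiang et al. [1] study this requirement in their analysis of UltraEdit. In their *one-cell setting*, the possible contents lie in cells at distance at least $\gamma$, and the target multiplies the odds of one cell by $e^\delta$. Their "Mass and mean" proposition gives a lower bound, of order at most $\gamma^2\delta$, on the expected squared change. It covers shared noise and a family of gates that adjust the sharing to the current states.

That bound counts only the probability mass that has to move. An unrestricted maximal coupling moves no more. An adaptive coupling, however, must act before it knows how the two paths will end. This leads us to ask: *how much unnecessary change does the best adaptive coupling make?*

For exact samplers started from pure noise, with the diameter comparable to $\gamma$, the worst-case excess factor is $\min\{\sqrt N,d^{1/4}\}$ up to a logarithm. Theorem 1 proves the lower bound inside the one-cell setting. In continuous time, a reweighting with $\delta=d^{-1/4}\log^2d$ already forces every adaptive coupling to replace the source with probability tending to one.

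We then introduce a **directional gate** that attains the exponent $1/4$ for arbitrary laws on the ball (Theorem 2). No smoothness, log-concavity or cell structure is needed. Gates that act coordinate by coordinate, including the per-token family analyzed in [1], cannot give the same guarantee (Proposition 1).

## 2 Related Work

CycleDiffusion [2] and Sync-SDE [3] reuse the noise of a source path. Zhang and Scott [3] interpret this as a greedy bicausal transport, using the description of bicausal couplings by Cont and Lim [4], and leave the search for an optimal one open.

Beiglböck and Zona [5] prove an adapted Pinsker inequality with a factor $\sqrt N$ for general $N$-step processes. It becomes vacuous in continuous time. Bayraktar and Lim [6] prove adapted transport inequalities for SDEs, with a constant exponential in the squared Lipschitz constant of the drift. In our setting that Lipschitz constant can be as large as $d$.

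Altering the noise along the displacement, and tracking a concave function of the distance, are ideas from reflection and sticky couplings [7, 8]. Our gate makes the variance of the distance linear in the distance, with a state-dependent weight. This lets an averaged covariance estimate replace a global Lipschitz bound.

Xun and Price [9] use the decoding thresholds of random codes to bound score queries. Kou and Wang [10] use about $d^{1/3}$ code blocks with separated thresholds to bound parallel rounds. Our example also uses blocks, but lets their threshold windows overlap, so that order $\sqrt d$ of them fit. Chen et al. [11] observe that a random code is resolved in a short burst inside its window. They also use the $\tilde O(\sqrt d)$ bound on the time-integrated Frobenius norm of the posterior covariance, a version of which enters our upper bound. These three works concern the cost of producing one sample. Our final amplification uses coset coding [12] and the leftover hash argument [13].

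## 3 Preliminaries

**Exact samplers.** Let $p$ and $q$ be source and target laws on $\mathbb B=\{x\in\mathbb R^d:|x|^2\le d\}$. Primes mark the target copy. For the forward path $Z_t$ of [1], set
$$s=s(t)=\frac{(1-t)^2}{t^2},\qquad Y_s=\frac{1-t}{t^2}Z_t .$$
Then $Y_s=sX+W_s$, where $X\sim p$ and $W$ is an independent Brownian motion. Pure noise is $s=0$, and clean data is $s=\infty$.

The posterior of $X$ given the path up to time $s$ is $p_{s,Y_s}$, where
$$p_{s,y}(dx)=F_p(s,y)^{-1}e^{\langle y,x\rangle-s|x|^2/2}\,p(dx).$$
Write $m_p$ for its mean and $\Sigma=\nabla_y m_p$ for its covariance. The two reverse samplers are
$$dY_s=m_p(s,Y_s)\,ds+dB_s,\qquad dY'_s=m_q(s,Y'_s)\,ds+dB'_s,\qquad Y_0=Y'_0=0. \tag{1}$$
Their drifts are bounded and Lipschitz. Their outputs $X=\lim Y_s/s$ and $X'=\lim Y'_s/s$ have laws $p$ and $q$.

**Two standard identities.** For bounded $\varphi$, the stochastic localization equation [14] reads
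$$d\int\varphi\,dp_{s,Y_s}=\big\langle \operatorname{Cov}_{p_{s,Y_s}}(\varphi(x),x),\,dB_s\big\rangle. \tag{2}$$
The target path law on $[0,s]$ has density $L(s,Y_s)$ relative to the source path law, where $L=F_q/F_p$. With $f_s=(m_q-m_p)(s,Y'_s)$, Girsanov's theorem and data processing give
$$\mathbb E\int_0^\infty|f_s|^2ds\le2\,\mathrm{KL}(q\|p). \tag{3}$$

**Adaptive couplings.** Let $\mathcal F_s$ be the joint past of $B$ and $B'$. A coupling is *adaptive at $s$* if the future increments of $B$ are independent of $\mathcal F_s$, and so are those of $B'$. It is *$N$-step adaptive* if this holds at $s(j/N)$ for $j=1,\dots,N$. It is *$\infty$-step adaptive* if this holds at every $s$. This is the usual bicausality condition.

For finite $N$, the class contains every history-dependent, step-by-step coupling of the exact reverse kernels: fill in each path between grid times independently, from its conditional law. For $N=\infty$, it contains all predictable rotations of the noise. It also contains the gates of [1],
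$$dB'=\kappa\odot dB+\sqrt{1-\kappa^2}\odot d\widetilde W, \tag{4}$$
where $\kappa\in[0,1]^d$ is predictable and $\widetilde W$ is independent noise. An $\infty$-step adaptive coupling is $N$-step adaptive for every $N$.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

## 4 Analyzing Adaptive Coupling

> **Question:** Can a better rule for sharing noise reduce the probability of change to the total variation distance?

**A lower bound for every rule.** The following example rules this out.

**Theorem 1 (Cost of adaptivity).** *Let $d$ be sufficiently large, let $N\in\{1,2,\dots,\infty\}$, and put $N_*=\min\{N,\sqrt d\}$. There are a finite set $\mathcal X\subset\mathbb B$, with pairwise distances at least $\sqrt d$, and a subset $A_1$ containing half its points, with the following property.*

*Let $p$ be uniform on $\mathcal X$, and let $q$ multiply the odds of $A_1$ by $e^\delta$, where $0<\delta\le1$. Then every $N$-step adaptive coupling of (1) satisfies*
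$$\Pr\big(|X-X'|^2\ge d\big)\ \ge\ \max\Big\{c\min(1,\lambda),\ 1-\frac C{\sqrt\lambda}\Big\},\qquad \lambda=\frac{\delta\sqrt{N_*}}{\log(2N_*/\delta)}.$$

The proof is in Supp. A. Here $q/p=1\pm\beta$ with $\beta=\tanh(\delta/2)$, so
$$\delta/5\le\mathrm{TV}(p,q)\le\delta/4,\qquad \mathrm{KL}(q\|p)\le\delta^2/4.$$
This is a one-cell instance with $\gamma=\sqrt d$ and diameter at most $2\gamma$.

**Idea of the example.** We hide $K\asymp N_*$ fair signs in independent code blocks, and let $A_1$ be the event that their majority is positive. Each sign is revealed abruptly, and few are revealed together. The target's running tally must gain about $\delta\sqrt K$ on the source's tally in expectation. But if the outputs are to agree, the tallies must stay within a logarithm of each other. A further code block turns any disagreement into a change of size $\sqrt d$.

**Coordinatewise gates lose more.** For the family (4), the hypercube is already an obstacle.

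**Proposition 1 (Coordinatewise gates).** *Let $p$ be uniform on $\{\pm1\}^d$. Let $q$ have independent signs of mean $\delta/\sqrt d$, with $0<\delta\le1$, so that $\mathrm{KL}(q\|p)\le\delta^2$. Every coupling of the form (4) satisfies*
$$\Pr(X=X')\le e^{-\delta\sqrt d/2}.$$

The proof is in Supp. A.4.

> **Takeaways:**
> - Nearly equal output laws do not ensure that an adaptive coupling can preserve the source.
> - The lower bound strengthens with the number of steps, up to about $\sqrt d$ steps.
> - Coordinatewise gates can lose exact agreement already at $\delta\approx d^{-1/2}$.

## 5 The Directional Gate

**Sensitivity weight.** Put $\nu=\sqrt d$. Using the source sampler, define
$$G(s,y)=\frac{\nu}{1+s}+\mathbb E\left[\int_s^\infty\Big(\frac{1+s}{1+v}\Big)^{\nu}\|\Sigma(v,Y_v)\|_F^2\,dv\ \middle|\ Y_s=y\right]. \tag{5}$$
The integral measures how much the clean estimate is about to move.

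**Noise sharing.** At the current pair of states, set
$$r=|Y'-Y|,\quad u=\frac{Y'-Y}{r},\quad \Lambda=\sqrt{G(s,Y)}+\sqrt{G(s,Y')},\quad \kappa=(1-r\Lambda)_+,$$
with $u=0$ when $r=0$. We give the noises correlation $\kappa$ along $u$ and share them fully in all other directions:
$$d\langle B,B'\rangle_s=\Gamma\,ds,\qquad\Gamma=I-(1-\kappa)uu^\top. \tag{6}$$

**Theorem 2 (Fourth-root upper bound).** *Let $d\ge2$, and let $p,q$ be any laws on $\mathbb B$. There is an $\infty$-step adaptive coupling satisfying (6). For every $0<\varepsilon\le1$, it obeys*
$$\Pr\big(|X-X'|^2\ge\varepsilon d\big)\le C\,d^{1/4}\sqrt{\mathrm{KL}(q\|p)\log(2/\varepsilon)}+2e^{-d}.$$

The proof is in Supp. B. For the laws of Proposition 1, take $\delta=d^{-1/3}$ and $\varepsilon=4/d$. The directional gate then returns the source exactly with probability tending to one. Every gate of the form (4) does so with probability tending to zero.

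**The optimal rate.** Define
$$\mathrm{Leak}(d,N,\delta)=\sup_{p,q}\ \inf\ \Pr\big(|X-X'|^2\ge d\big).$$
The supremum is over laws on $\mathbb B$ with $\mathrm{KL}(q\|p)\le\delta^2$. The infimum is over $N$-step adaptive couplings.

**Corollary 1.** *For sufficiently large $d$, every $N$, and $e^{-d}\le\delta\le1$,*
$$c\min\Big\{1,\frac{\delta\sqrt{N_*}}{\log(2N_*/\delta)}\Big\}\le\mathrm{Leak}(d,N,\delta)\le C\min\big\{1,\delta\sqrt{N_*}\big\}.$$

*Proof.* Theorem 1 gives the lower bound. Theorem 2 gives the upper bound when $N\ge\sqrt d$. For smaller $N$, couple each pair of reverse kernels maximally, as in [5]. Pinsker's inequality, Cauchy–Schwarz and the entropy chain rule bound the probability that the grid paths ever differ by $\sqrt{N\,\mathrm{KL}(q\|p)/2}$. ∎

## 6 Conclusion and limitations

In continuous time, the worst-case threshold for source preservation by adaptive coupling is $\delta=d^{-1/4}$, up to a logarithm that we have not removed.

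The results concern exact samplers started from pure noise. They do not cover learned models, or the discretization error of a practical posterior update. The lower bound does not cover editors that use the clean source in other ways, such as source-derived masks or accept–reject corrections. Its constants are large, and it makes no claim about natural images. The gate is an existence result, and we do not analyze the cost of estimating $G$.

---

# Supplementary Material

## A Proofs for Section 4

**Notation.** Put $S=1/40$. For $z\in[-1,1]$, let $[z]$ be the nearest integer, with ties rounded to zero. Let $\{z\}=z-[z]$, which is an odd function.

By the Gilbert–Varshamov bound for linear codes [15], for large $n$ there is a subgroup $\mathcal C_n\subset\{\pm1\}^n$ with Hamming distance at least $n/3$ and size at least $e^{n/20}$. Indeed, the available rate is $\frac53\log2-\log3>\frac1{20}$. A *character* is a homomorphism into $\{\pm1\}$. Every nontrivial character is balanced.

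### A.1 Signs that are revealed abruptly

**Lemma 1 (One block).** *Let $X$ be uniform on $\mathcal C_n$, with $n$ large, and let $\pi_s$ be its posterior given $sX+W_s$.*

*(a) $\mathbb E\sum_x\pi_S(x)^2\le e^{-n/80}$.*

*(b) $\mathbb E[1-\pi_s(X)]\le e^{-n/4}$ for $s\ge6$.*

*(c) Some nontrivial character $\sigma$ has a posterior mean $\mu_s=\sum_x\sigma(x)\pi_s(x)$ satisfying*
$$\mathbb E\mu_S^2+\int_0^\infty\mathbb E\{\mu_s\}^2ds\le37/n .$$

*Proof.* (a) Let $\ell_x=e^{\langle x,W_S\rangle-Sn/2}$, so that $\mathbb E\ell_x^2=e^{Sn}$. Changing measure to pure noise gives
$$\mathbb E\sum_x\pi_S(x)^2\le\mathbb E\max_x\pi_S(x)=\frac{\mathbb E\max_x\ell_x}{|\mathcal C_n|}\le\Big(\frac{e^{Sn}}{|\mathcal C_n|}\Big)^{1/2}\le e^{-n/80}.$$

(b) For $x\ne X$, use $\pi_s(x)\le\sqrt{\pi_s(x)/\pi_s(X)}$. Given $X$, the right side has mean $e^{-s|x-X|^2/8}\le e^{-sn/6}$. Sum over at most $2^n$ words.

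(c) Let $m_s$ be the mean of $\pi_s$. By (2), $d\pi_s(x)=\pi_s(x)\langle x-m_s,dB_s\rangle$. Hence
$$\mathbb E\int_0^\infty\sum_x\pi_s(x)^2|x-m_s|^2ds\le1.$$
The distance of the code gives $\langle x,x-m_s\rangle\ge\frac{2n}3(1-\pi_s(x))$. Since $|x|^2=n$, it follows that
$$\mathbb E\int_0^\infty Q_s\,ds\le\frac9{4n},\qquad Q_s=\sum_x\pi_s(x)^2(1-\pi_s(x))^2 .$$

Choose $\sigma$ uniformly among the nontrivial characters. Parseval's identity gives $\mathbb E_\sigma\mu_s^2\le\sum_x\pi_s(x)^2$. Let $\pi_{\max}$ be the largest posterior weight.

- If $\pi_{\max}\le1/2$, then $\mathbb E_\sigma\{\mu_s\}^2\le\sum_x\pi_s(x)^2\le4Q_s$.
- If $\pi_{\max}>1/2$, then $\{\mu_s\}^2\le4(1-\pi_{\max})^2\le16Q_s$ for every $\sigma$.

The expression in (c) therefore has average at most $e^{-n/80}+36/n\le37/n$. ∎

**The block law.** Let $K\le n$ be odd. Fix times $1=t_0>\dots>t_K=0$ with gaps at most $2/K$, and write $s_j=s(t_j)$. Thus $s_0=0$ and $s_K=\infty$. For parameters $\alpha_k\in[240,480]$, let $\tilde p$ be the law of
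$$U(w_1,\dots,w_K)=(\sqrt{\alpha_1}\,w_1,\dots,\sqrt{\alpha_K}\,w_K),$$
where the $w_k$ are independent and uniform on $\mathcal C_n$.

Let $\sigma_k=\sigma(w_k)$, and let $\mu_s^k$ be its posterior mean. These processes are independent, and $\mu^k$ has the law of $(\mu_{\alpha_ks})_{s\ge0}$. Define
$$M_s=\sum_k\mu^k_s,\qquad \Xi_s=\Big|\sum_k\{\mu^k_s\}\Big|+3\sum_k\{\mu^k_s\}^2 .$$

**Lemma 2 (Few signs move together).** *The $\alpha_k$ can be chosen so that*
$$\sum_{j<K}\mathbb E\Big[e^{\Xi_{s_j}}+e^{|M_{s_{j+1}}-M_{s_j}|}\Big]\le CK .$$

*Proof.* Draw the $\alpha_k$ independently and uniformly, and include them in the expectations. Put $s_-=S/480$. The function $\chi(s)=\mathbb E\mu_s^2$ is nondecreasing. Lemma 1 gives $\chi(S)\le37/n$. Since $\chi(s)=\mathbb E[\mu_s\sigma(X)]$, it also gives $1-\chi(6)\le2e^{-n/4}$.

For $s\le s_-$, we have $\mathbb E\{\mu_s^k\}^2\le\chi(S)$. For $s\ge s_-$, integrating over $\alpha_k$ and using Lemma 1(c) bounds the same quantity by $37/(240sn)$. Hence $\mathbb E\{\mu^k_s\}^2\le C/K$ for all $s$.

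Next, set
$$\bar\chi(s)=\mathbb E(\mu^k_s)^2=\frac1{240s}\int_{240s}^{480s}\chi(v)\,dv.$$
This function is $C$-Lipschitz on $[s_-,S]$, and it increases by at most $C/n$ outside that interval. The map $s(t)$ is $C$-Lipschitz on the corresponding interval of $t$. By the martingale property,
$$\mathbb E(\mu^k_{s_{j+1}}-\mu^k_{s_j})^2=\bar\chi(s_{j+1})-\bar\chi(s_j)\le C/K .$$

Multiplying a block coordinatewise by a word with $\sigma=-1$ shows that $\mu^k$ and $-\mu^k$ have the same law. A symmetric variable $z$ with $|z|\le2$ satisfies $\mathbb Ee^{\pm z+3z^2}\le1+C\,\mathbb Ez^2$. Apply this to $\{\mu^k_{s_j}\}$ and to the increments of $\mu^k$, and multiply over the independent blocks. Each expectation in the lemma is then at most $2(1+C/K)^K\le C$. Some choice of the $\alpha_k$ does at least as well as the average. ∎

### A.2 The two tallies must separate

Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_K)$, and let $\tilde q=(1+\beta\,\mathrm{Maj}(\boldsymbol\sigma))\,\tilde p$. Since $\beta<1/2$, every path event is at most twice as likely under the target as under the source.

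**Lemma 3 (Separation).** *Let $K$ exceed a sufficiently large absolute constant $K_0$. Every coupling of the samplers for $\tilde p$ and $\tilde q$ that is adaptive at $s_0,\dots,s_{K-1}$ satisfies*
$$\Pr(\boldsymbol\sigma\ne\boldsymbol\sigma')\ge\max\big\{c\min(1,\tilde\lambda),\ 1-C\tilde\lambda^{-1/2}\big\},\qquad\tilde\lambda=\frac{\delta\sqrt K}{\log(2K/\delta)}.$$

*Proof.* Define $\mu'^k$, $M'$ and $\Xi'$ by evaluating the *source* posterior along the target path. Put $R=M'-M$.

**Step 1: the target tally has a drift.** Extend $\mathrm{Maj}$ multilinearly to $[-1,1]^K$. Then $\partial_k\mathrm{Maj}(\mu)$ is the probability that the other $K-1$ signs tie, when they are independent with the given means.

The path likelihood ratio at time $s$ is $1+\beta\,\mathrm{Maj}(\mu_s)$. By Girsanov's theorem, $M'-V$ is a martingale in the target's own filtration, where
$$V_s=\int_0^s\frac{\beta\sum_k\partial_k\mathrm{Maj}(\mu')\,d\langle\mu'^k\rangle}{1+\beta\,\mathrm{Maj}(\mu')} \tag{7}$$
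is nondecreasing. This martingale is bounded in $L^2$, because $\mathbb E\langle M'\rangle_\infty\le2K$. By adaptivity, $R-V$ is an $\mathcal F$-martingale on the grid $s_0,\dots,s_K$.

Adaptivity also identifies the conditional laws at a grid time $s$. Given $\mathcal F_s$, the vector $\boldsymbol\sigma$ has the product law with means $\mu_s$. The vector $\boldsymbol\sigma'$ has the product law with means $\mu'_s$, reweighted by $1+\beta\,\mathrm{Maj}$. Therefore
$$\mathbb E[V_\infty-V_s\mid\mathcal F_s]=\frac{\beta\operatorname{Cov}_{\mu'_s}(\mathrm{Maj},\sum_k\sigma_k)}{1+\beta\,\mathrm{Maj}(\mu'_s)}\le2\beta\sqrt K . \tag{8}$$
At $s=0$, this identity and the second and fourth moments of a sum of fair signs give
$$\mathbb EV_\infty=\beta\,\mathbb E\Big|\sum_k\sigma_k\Big|\ge\beta\sqrt{K/3}. \tag{9}$$

**Step 2: agreement keeps the tallies close.** Put $H=10\log(2K/\delta)$ and $\eta=e^{-H}$. Let $\mathcal B$ be the event that, for some $j<K$ and in either copy, $\Xi_{s_j}$ or $|M_{s_{j+1}}-M_{s_j}|$ exceeds $H$. Lemma 2 gives $\Pr(\mathcal B)\le CK\eta$.

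Since $[z]-[z']$ is an integer,
$$\big|[z]-[z']\big|\le([z]-[z'])^2\le3\big((z-z')^2+\{z\}^2+\{z'\}^2\big).$$
Consequently
$$|R|\le\Xi+\Xi'+3|\mu-\mu'|^2. \tag{10}$$

Two signs with means $z$ and $z'$ have Hellinger affinity at most $\sqrt{1-(z-z')^2/4}$. The reweighting in Step 1 has density at most $e^\delta<4$. The probability of agreement is at most the affinity, so at each grid time
$$\Pr(\boldsymbol\sigma=\boldsymbol\sigma'\mid\mathcal F_s)\le2e^{-|\mu_s-\mu'_s|^2/8}. \tag{11}$$

Let $\tau$ be the first $s_j$, with $j<K$, at which $|R|\ge26H$. Set $\tau=\infty$ if there is none. On $\{\tau<\infty\}\setminus\mathcal B$, (10) gives $|\mu_\tau-\mu'_\tau|^2\ge8H$. By (11),
$$\Pr(\tau<\infty,\ \boldsymbol\sigma=\boldsymbol\sigma')\le\Pr(\mathcal B)+2\eta\le CK\eta. \tag{12}$$

**Step 3: the linear bound.** Let $\mathcal E=\{\tau<\infty\}\cup\{\boldsymbol\sigma\ne\boldsymbol\sigma'\}$. Outside $\mathcal E$, we have $R_\tau=0$. Outside $\mathcal B$, one grid step changes $R$ by at most $2H$, so $|R_\tau|\le28H$. Always $|R_\tau|\le2K$. Optional stopping gives
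$$\mathbb EV_\tau=\mathbb ER_\tau\le28H\Pr(\mathcal E)+CK^2\eta . \tag{13}$$
Combining (8), (9) and (13),
$$\beta\sqrt{K/3}\le(28H+2\beta\sqrt K)\Pr(\mathcal E)+CK^2\eta .$$
Here $K^2\eta\le\delta^2K^{-8}$, while $\min(1,\tilde\lambda)\ge\delta^2/(2K)$. For $K\ge K_0$, the error terms here and in (12) can be absorbed. We obtain $\Pr(\boldsymbol\sigma\ne\boldsymbol\sigma')\ge c\min(1,\tilde\lambda)$.

**Step 4: probability close to one.** We show that
$$\Pr(V_\infty<v)\le\frac{Cv}{\beta\sqrt K}\qquad(v>0). \tag{14}$$
The variable $V_\infty$ depends on one path only. At the cost of a factor two, we may evaluate it on a source path.

Let $J=M^2+|\mu|^2$. Independence of the blocks makes $J-2\langle M\rangle$ a martingale. Let $\zeta$ be the first time that $J=K/2$. It is finite because $|\mu_s|^2\to K$. Stopping at $\zeta$, or earlier if $\langle M\rangle$ reaches $zK$, yields
$$\Pr(\langle M\rangle_\zeta<zK)\le4z.$$

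We use Platonov's local limit theorem, as stated in [16]. If $D$ is a sum of independent Bernoulli variables with variance $\varsigma^2>0$, and $\phi$ is the standard normal density, then
$$\sup_{j\in\mathbb Z}\big|\varsigma\Pr(D=j)-\phi\big((j-\mathbb ED)/\varsigma\big)\big|\le C/\varsigma.$$
Before $\zeta$, let $D$ count the positive signs other than the $k$th, under the current posterior. Its variance lies between $(K/2-1)/4$ and $K/4$. Its mean is within $\sqrt K$ of $(K-1)/2$. Thus every tie probability is at least $c/\sqrt K$. By (7), $V_\infty\ge c\beta\langle M\rangle_\zeta/\sqrt K$, which proves (14).

Finally, (13) gives $\mathbb EV_\tau\le29H$. Hence
$$\Pr(\tau=\infty)\le\Pr(V_\tau\ge v)+\Pr(V_\infty<v)\le\frac{29H}v+\frac{Cv}{\beta\sqrt K}.$$
Choose $v=(H\beta\sqrt K)^{1/2}$ and add (12). This gives $\Pr(\boldsymbol\sigma=\boldsymbol\sigma')\le C\tilde\lambda^{-1/2}$. ∎

### A.3 Proof of Theorem 1

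**Parameters.** Let $n=\lfloor\sqrt d/50\rfloor$, and let $K$ be the largest odd integer at most $\min(N,n)$. Then $cN_*\le K\le N_*$, so $\tilde\lambda\ge c\lambda$.

For finite $N$, take $t_j=1-\lfloor jN/K\rfloor/N$. For $N=\infty$, take $t_j=1-j/K$. The gaps are at most $2/K$, and every $N$-step adaptive coupling is adaptive at $s_0,\dots,s_{K-1}$. Fix the $\alpha_k$ by Lemma 2.

**The set.** Put $\ell=d-Kn\ge3d/4$ and $a^2=3d/(4\ell)\le1$. Since $|\mathcal C_\ell|\ge2^{Kn}$, there are surjective homomorphisms $h:\mathcal C_\ell\to\mathcal C_n^K$. For one such $h$, chosen below, define
$$\mathcal X=\{(U(h(w)),\,aw):w\in\mathcal C_\ell\}.$$
Squared norms are at most $480n^2+3d/4\le d$. Squared distances are at least $4a^2\ell/3=d$.

Let $A_1=\{\mathrm{Maj}(\boldsymbol\sigma)=1\}$. The first component $U$ has law $\tilde p$ under $p$ and law $\tilde q$ under $q$. Split the observation accordingly as $Y=(Y^{\rm blk},Y^{\rm pad})$.

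**The padding reveals almost nothing before time $S$.** Draw $h$ uniformly. If $\psi$ is a nontrivial character of $\mathcal C_n^K$, then $\psi\circ h$ is a uniform nontrivial character of $\mathcal C_\ell$.

Consider the posterior of $h(w)$ given $Sw+W_S$. Its $\chi^2$ divergence from uniform is the sum of the squared posterior means of these characters. By Parseval's identity and Lemma 1(a), its expectation, averaged over $h$, is at most $2^{Kn}e^{-\ell/80}\le e^{-d/200}$. Fix an $h$ that attains this bound. Since $\mathrm{KL}\le\chi^2$ and $a\le1$, data processing gives
$$I_p(U;Y_s^{\rm pad})\le e^{-d/200}\qquad(s\le S).$$

The channel from $U$ to the padding is the same under $q$, and $\tilde q\le2\tilde p$. Thus
$$I_q(U;Y_s^{\rm pad})\le\mathbb E_q\,\mathrm{KL}\big(\mathrm{Law}(Y_s^{\rm pad}\mid U)\,\|\,\mathrm{Law}_p(Y_s^{\rm pad})\big)\le2e^{-d/200}.$$
The two observations are independent given $U$, so these bounds also hold for $I(U;Y_s^{\rm pad}\mid Y_s^{\rm blk})$. Under either law, Pinsker's inequality gives
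$$\mathbb E\big|\mathbb E[U\mid Y_s]-\mathbb E[U\mid Y_s^{\rm blk}]\big|\le2\sqrt d\,e^{-d/400}\qquad(s\le S). \tag{15}$$

**Reduction to the blocks.** Take any $N$-step adaptive coupling for $p,q$. Drive the samplers for $\tilde p,\tilde q$ with the block coordinates of $B,B'$. Call their paths $\tilde Y,\tilde Y'$ and their outputs $\tilde U,\tilde U'$. Lemma 3 applies to this pair.

Every posterior of $\tilde p$ is a product over blocks, so its covariance has norm at most $480n$. The corresponding posterior of $\tilde q$ has relative density at most $3$. Both block drifts are therefore $1440n$-Lipschitz. By (15) and Gronwall's inequality, in either copy,
$$\mathbb E|\tilde Y_S-Y_S^{\rm blk}|\le e^{36n}\cdot2\sqrt d\,e^{-d/400}\le e^{-d/500}.$$

Since $\alpha_kS\ge6$, Lemma 1(b) applies to every block at time $S$. By Markov's inequality, outside an event of probability $e^{-c\sqrt d}$,
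$$\tilde p_{S,Y_S^{\rm blk}}(U)\ge\tfrac34,\qquad\tilde p_{S,\tilde Y_S}(\tilde U)\ge\tfrac34,\qquad|\tilde Y_S-Y_S^{\rm blk}|\le\frac1{2\sqrt d}.$$
The last inequality makes the two posteriors agree within a factor $e$. The second posterior then gives $U$ mass greater than $1/4$, which forces $U=\tilde U$. The same argument applies to the target copy, since $\tilde q\le2\tilde p$. Hence
$$\Pr\big(|X-X'|^2\ge d\big)\ge\Pr(\tilde U\ne\tilde U')-2e^{-c\sqrt d}. \tag{16}$$

**Conclusion.** Let $C_1$ be a large absolute constant. Suppose first that $\lambda\le C_1\delta$. Then $\Pr(X\ne X')\ge\mathrm{TV}(p,q)\ge\delta/5$ proves the first bound of the theorem. The second is trivial once $C\ge\sqrt{C_1}$.

Otherwise $\sqrt{N_*}>C_1\log(2N_*/\delta)$. This forces $K\ge K_0$ and $\lambda>\delta\ge e^{-d^{1/4}}$. Also $\lambda\le2d^{1/4}$. For large $d$, the error in (16) is negligible compared with both $\min(1,\lambda)$ and $\lambda^{-1/2}$. Lemma 3 completes the proof. ∎

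### A.4 Proof of Proposition 1

Let $D_i(s)$ be half the $i$th coordinate of $m_q(s,Y'_s)-m_p(s,Y_s)$. Both laws are products. By (2), $D_i$ is therefore a martingale in $[-1,1]$ driven only by $B_i$ and $B_i'$. Under (4), these martingales are pairwise orthogonal.

It follows that $\prod_i(1-D_i)$ is a bounded nonnegative martingale. Its limit equals one on $\{X=X'\}$. Thus
$$\Pr(X=X')\le\Big(1-\frac{\delta}{2\sqrt d}\Big)^d\le e^{-\delta\sqrt d/2}.\qquad∎$$

## B Proof of Theorem 2

### B.1 The sensitivity weight

Let $\mathcal A=\partial_s+\langle m_p,\nabla\rangle+\frac12\Delta$.

**Lemma 4 (Properties of the weight).** *The function $G$ is of class $C^{1,2}$, and:*

*(a) $\mathcal AG\le G^2$;*

*(b) $\|\Sigma\|_{\rm op}\le3G$;*

*(c) $\int_0^T\mathbb EG(s,Y_s)\,ds\le2\sqrt d\,(1+\log(1+T))$.*

*Proof.* Write the second term of (5) as
$$G_0(s,y)=\int_0^\infty\Big(1+\frac h{1+s}\Big)^{-\nu}\int\mathbb E\|\Sigma(s+h,y+hx+W_h)\|_F^2\;p_{s,y}(dx)\,dh .$$
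All derivatives of $\Sigma$ are polynomials in posterior moments, and so are bounded. Since $\nu>1$, we may differentiate under the integrals.

(a) From any starting state, the process
$$(1+s)^{-\nu}G_0(s,Y_s)+\int^s(1+v)^{-\nu}\|\Sigma(v,Y_v)\|_F^2\,dv$$
is a martingale. Hence $\mathcal AG_0=\frac\nu{1+s}G_0-\|\Sigma\|_F^2$. The first term of (5) decreases in $s$, so $\mathcal AG\le\frac\nu{1+s}G\le G^2$.

(b) Start from $(s,y)$, fix a unit vector $u$, and put $h=(1+s)/\nu$. The estimator $\langle u,Y_{s+h}-y\rangle/h$ of $\langle u,X\rangle$ has mean squared error $1/h$. The law of total variance and (2) give
$$u^\top\Sigma(s,y)u\le\frac1h+\mathbb E\int_s^{s+h}\|\Sigma(v,Y_v)\|_F^2\,dv.$$
On this interval the weight in (5) is at least $(1+1/\nu)^{-\nu}\ge1/3$. This proves (b).

(c) Let $\omega(s)=\mathbb E\operatorname{tr}\Sigma(s,Y_s)$. The estimator $Y_s/(1+s)$ of $X$ shows that $\omega(s)\le d/(1+s)$. By (2), $-\dot\omega=\mathbb E\|\Sigma\|_F^2$. Fubini's theorem and integration by parts give
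$$\int_0^T\mathbb EG_0\,ds\le\frac1{\nu+1}\int_0^\infty\big(1+\min(v,T)\big)(-\dot\omega(v))\,dv=\frac{\omega(0)+\int_0^T\omega}{\nu+1}.$$
This is at most $\sqrt d\,(1+\log(1+T))$. The first term of (5) contributes $\sqrt d\log(1+T)$. ∎

### B.2 The weighted distance

**Step 1: existence.** The matrix $\Gamma$ in (6) is continuous in $(s,y,y')$, including on the diagonal, where $1-\kappa$ vanishes. It has norm at most one. The pair process therefore has a bounded continuous drift and the bounded, continuous, positive semidefinite diffusion matrix
$$\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix}.$$
A martingale problem with such coefficients has a solution [17, Section 6.1]. By Lévy's characterization, $B$ and $B'$ are both Brownian motions in the joint filtration. The coupling is thus $\infty$-step adaptive.

Put $\rho=r\Lambda$, and let $\tau_1$ be the first time that $\rho=1/4$. In Steps 2–4 we work before $\tau_1$, where $1-\kappa=\rho$.

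**Step 2: the distance.** Let $b=\langle u,m_p(s,Y')-m_p(s,Y)\rangle$. We claim that
$$dr=(b+\langle u,f\rangle)\,ds+\langle u,dB'-dB\rangle,\qquad d\langle r\rangle=2\rho\,ds. \tag{17}$$
The covariance rate of $Y'-Y$ is $2\rho\,uu^\top$. In Itô's formula for $\sqrt{r^2+\epsilon^2}$, the second-order term is therefore
$$\frac{\Lambda r\epsilon^2}{(r^2+\epsilon^2)^{3/2}}\,ds.$$
Its coefficient is at most $\Lambda$ and tends to zero pointwise as $\epsilon\downarrow0$. Localization and dominated convergence give (17), with no local-time term.

**Step 3: the restoring problem reduces to the endpoint covariances.** We show that
$$0\le b\le3r\Lambda^2. \tag{18}$$
Assume $r>0$, and set $P=p_{s,Y}$ and $P'=p_{s,Y'}$. Their symmetrized relative entropy equals $rb$, so $b\ge0$. The inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ gives
$$\int\frac{(dP-dP')^2}{dP+dP'}\le\frac{rb}2 .$$

Let $v,v'$ be the variances of $\langle u,x\rangle$ under $P,P'$. Center this function at the midpoint of its two means. Cauchy–Schwarz then gives
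$$b^2\le\frac{rb}2\Big(v+v'+\frac{b^2}2\Big).$$
By Lemma 4(b), $v+v'\le3\Lambda^2$. Therefore
$$b\,(1-rb/4)\le\tfrac32r\Lambda^2 .$$

If $rb=2$, this would give $1\le\frac32\rho^2$, which is impossible before $\tau_1$. The process $rb=\langle Y'-Y,m_p(s,Y')-m_p(s,Y)\rangle$ is continuous and starts at zero. It thus stays below $2$, and (18) follows.

**Step 4: the Lyapunov estimate.** Let $g,g'$ be the values of $\sqrt G$ at the two states, so that $\Lambda=g+g'$. Let $\xi,\xi'$ be the corresponding values of $\nabla\log\sqrt G$.

The martingale part of $d\Lambda$ is $g\langle\xi,dB\rangle+g'\langle\xi',dB'\rangle$. The target drift is $m_p+f$. By Lemma 4(a) and Itô's formula, the drift of $\Lambda$ is at most $\frac12\Lambda^3+\Theta$, where
$$\Theta=-\tfrac12g|\xi|^2-\tfrac12g'|\xi'|^2+g'|\xi'||f|.$$

Put $z=\langle u,g'\xi'-g\xi\rangle$. From (6) and (17),
$$d\langle r,\Lambda\rangle=\rho z\,ds,\qquad d\langle\rho\rangle\ge(2\rho\Lambda^2+2\rho^2z)\,ds .$$
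The inequality drops only the nonnegative term $r^2d\langle\Lambda\rangle$. Hence the drift of $1-e^{-4\rho}$ is at most $4e^{-4\rho}$ times
$$\Lambda b+\Lambda|f|+\tfrac12\rho\Lambda^2-4\rho\Lambda^2+(1-4\rho)\rho z+r\Theta. \tag{19}$$

Since $0\le1-4\rho\le1$, the last two terms sum to at most
$$rg\big(\Lambda|\xi|-\tfrac12|\xi|^2\big)+rg'\big((\Lambda+|f|)|\xi'|-\tfrac12|\xi'|^2\big)\le\tfrac12\rho\,(\Lambda+|f|)^2 .$$
By (18), $\Lambda b\le3\rho\Lambda^2$. The coefficients of $\rho\Lambda^2$ in the resulting bound on (19) now sum to $3+\frac12-4+\frac12=0$. Using $\rho\le1/4$, we conclude that
$$\text{the drift of }1-e^{-4\rho}\text{ is at most }5\Lambda|f|+\tfrac12|f|^2. \tag{20}$$

### B.3 From paths to outputs

Write $\mathsf K=\mathrm{KL}(q\|p)$. We may assume $\mathsf K\le1$, since otherwise the theorem is trivial. Put $T=25/\varepsilon$.

Let $\tau_2$ be the first time that $L(s,Y'_s)=2$. The path event $\{\tau_2\le T\}$ is exactly twice as likely under the target as under the source. By data processing and Pinsker's inequality,
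$$\Pr(\tau_2\le T)\le2\,\mathrm{TV}(p,q)\le\sqrt{2\mathsf K}.$$

Changing measure gives $\mathbb E[G(s,Y'_s)\mathbf 1_{s<\tau_2}]\le2\,\mathbb EG(s,Y_s)$. Since $\Lambda^2\le2g^2+2g'^2$, Lemma 4(c) yields
$$\mathbb E\int_0^{T\wedge\tau_2}\Lambda^2ds\le12\sqrt d\,(1+\log(1+T)).$$

Integrate (20) up to $T\wedge\tau_1\wedge\tau_2$, localizing the martingale part. By Cauchy–Schwarz and (3),
$$(1-e^{-1})\Pr(\tau_1\le T\wedge\tau_2)\le5\sqrt{24\sqrt d\,(1+\log(1+T))\,\mathsf K}+\mathsf K .$$
Adding the bound for $\tau_2$ gives
$$\Pr(\tau_1\le T)\le Cd^{1/4}\sqrt{\mathsf K\log(2/\varepsilon)}. \tag{21}$$

On $\{\tau_1>T\}$, the first term of (5) gives
$$r_T\le\frac1{4\Lambda_T}\le\frac{\sqrt{1+T}}8<0.13\sqrt T.$$
Each of $Y_T-TX$ and $Y'_T-TX'$ has law $\mathcal N(0,TI)$. By Gaussian concentration, each has norm at most $(1+\sqrt2)\sqrt{Td}$, except with probability $e^{-d}$. When all three bounds hold,
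$$|X-X'|\le\frac{0.13\sqrt T+2(1+\sqrt2)\sqrt{Td}}T<5\sqrt{d/T}=\sqrt{\varepsilon d}.$$
Together with (21), this proves Theorem 2. ∎
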